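# Lipschitz Quasiconvex Programming on a High-Dimensional Orthant Has Cubic Oracle Complexity, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be quasiconvex and $G$-Lipschitz on the nonnegative orthant of $\mathbb R^n$, with a minimizer of norm at most $D$, and put $R=GD/\varepsilon$. The classical bound of $O(R^2)$ steps for accuracy $\varepsilon$ uses regularity of $f$ at infeasible points. We show that it fails without this assumption. We give an explicit interior entropy-like algorithm that needs $O(R^3\ln(R\ln n))$ calls to an oracle returning the value of $f$ and a normal to its strict level set. For large $R$ and $n\ge R^4$, no deterministic method with a local oracle improves on this by more than a constant factor, even for $C^\infty$ pseudoconvex functions. Randomized methods need $\Omega(R^3\ln(\ln n/\ln R))$ calls once $n$ exceeds a fixed power of $R$. The same bounds hold with $R=D\sqrt{L/\varepsilon}$ if the gradient is $L$-Lipschitz on the orthant and vanishes at the minimizer.

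**Keywords:** Quasiconvex programming, interior methods, entropy-like distance, oracle complexity.

## 1 Introduction

We study the work needed to solve approximately the problem

$$\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad x\ge 0, \tag{1.1}$$

where $f:\mathbb R^n_+\to\mathbb R$ is quasiconvex. Such problems arise in consumer theory and fractional programming. There the objective is given on the orthant and may be undefined or irregular outside it.

The classical method with a global efficiency estimate is

$$x^{k+1}=\big(x^k-\lambda_k g^k/\|g^k\|\big)^+, \tag{1.2}$$

where $g^k$ is normal to the level set of $f$ at $x^k$. It was analyzed by Nesterov [14], and later in [9, 10]. If $u\ge0$ and $\|u\|\le D$, then $O((D/r)^2)$ steps produce a point no worse than the worst point of the ball $B(u,r)$. For $G$-Lipschitz functions this gives accuracy $\varepsilon$ in $O(R^2)$ steps, where $R=GD/\varepsilon$. This is also the optimal order for convex functions in high dimension [13].

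However, $B(u,r)$ is a ball of $\mathbb R^n$. When $u$ is near the boundary, the estimate needs $f$ to be quasiconvex and Lipschitz outside the feasible set. A Lipschitz convex function can always be extended with both properties, but a Lipschitz quasiconvex function on a convex set may have no such extension [7]. Moving a smaller ball inside the orthant gives only $O(nR^2)$ steps.

Interior proximal methods use $f$ only on the orthant. Quasiconvex versions appear in [4, 5, 11, 15, 17]. Brito, Oliveira, Lopes and da Cruz Neto [1] treat two classes of $\varphi$-divergences as well as separable Bregman distances. They prove convergence to a stationary point, and show that it solves (P) if the gradient there is nonzero or the proximal parameters tend to zero. Each of their steps minimizes a nonconvex function globally, and the work needed to approach the optimal value is not estimated.

We determine this work when regularity is assumed only on the feasible set. The oracles are defined in Section 2.

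- An explicit interior algorithm reaches accuracy $\varepsilon$ with $O(R^3\ln(R\ln n))$ calls to a normal oracle (Corollary 4.1). This follows from a result that requires no continuity of $f$ (Theorem 4.1).
- For large $R$ and $n\ge R^4$, every deterministic method with a local oracle needs $\Omega(R^3\ln(R\ln n))$ calls. For $n\ge R^{240}$, every randomized one needs $\Omega(R^3\ln(\ln n/\ln R))$ calls (Theorem 5.1).

Thus Lipschitz quasiconvex programming on the orthant is polynomially harder than Lipschitz convex programming. It has no dimension-free bound, although at fixed accuracy the dimension costs only a factor $\ln\ln n$. The hard functions are smooth, pseudoconvex and bounded below on $\mathbb R^n$, so they satisfy the hypotheses of [1].

The algorithm splits each variable into copies at dyadic scales and takes a linearized $\varphi$-divergence step in the copies. Its multiplicative update is related to Winnow [12] and Prod [3]. Weighting entropies by scale and adding the outputs of several learners are ideas from online learning [2, 6]. The lower bounds use resisting oracles [13], local smoothing in the spirit of [8], and a count resembling search with lies [16]. The new ingredients are the inequality of Lemma 4.1, the correction term that lowers $\ln n$ to $\ln\ln n$, and the cuts of Lemma 5.2.

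Section 2 contains definitions and two scalar lemmas. Section 3 presents the algorithm and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $B(u,r)$ for the closed ball, and $B_+(u,r)=B(u,r)\cap\mathbb R^n_+$. The positive and negative parts of a vector satisfy $g=g^+-g^-$. For an index set $A$, we put $v(A)=\sum_{i\in A}v_i$. The letters $c,C$ denote positive absolute constants. Throughout, $n\ge3$ and $R\ge2$.

## 2 Preliminary

A function is *quasiconvex* if its level sets are convex. A differentiable function is *pseudoconvex* if $f(v)<f(x)$ implies $\langle\nabla f(x),v-x\rangle<0$.

**Definition 2.1** *At a point $x>0$, a normal oracle returns $f(x)$ and a unit vector $g$ such that*

$$v\ge0,\ f(v)<f(x)\ \Longrightarrow\ \langle g,v-x\rangle\le0. \tag{2.1}$$

*An oracle is local if its answer at $x$ is the same for any two functions that agree near $x$.*

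For quasiconvex $f$ such a vector always exists, because the strict level set is convex and does not contain $x$. For pseudoconvex $f$, either $x$ is optimal or $g=\nabla f(x)/\|\nabla f(x)\|$. An oracle returning the value and derivatives of any order is local.

For $\theta\in(0,1)$ and $p>0$ define

$$w(p)=p+\theta p^{3/4},\qquad \kappa(p)=\max\{1,\log_2(\theta p^{-1/4})\},\qquad \Lambda(p)=\int_1^p\frac{ds}{s\,\kappa(s)}. \tag{2.2}$$

The increasing function $\Lambda$ will replace the logarithm in the Kullback–Leibler distance. It equals $\ln p$ for $p\ge1$.

**Lemma 2.1** *For $p>0$, $t\ge0$ and $\rho\ge1$:*

(i) $\Lambda(p/\rho)\ge\Lambda(p)-\ln\rho$;

(ii) $\Lambda(p+t\,w(p))\ge\Lambda(p)+\ln(1+\min\{t,1\})$;

(iii) $-\Lambda(1/n)\le4\ln(2/\theta)+3\ln\ln n$.

**Proof:** Item (i) holds because $\kappa\ge1$.

For (ii) we may assume $t\le1$. Put $\kappa=\kappa(p)$, so that $2^\kappa-1\le w(p)/p$. Convexity in $t$ gives

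$$p(1+t)^\kappa\le p\big(1+t(2^\kappa-1)\big)\le p+t\,w(p).$$

Since $\kappa(s)\le\kappa$ for $s\ge p$, the increment of $\Lambda$ is at least $\kappa^{-1}\ln\big((1+t)^\kappa\big)=\ln(1+t)$.

For (iii), substitute $s=e^{-y}$ and put $Y=4\ln(2/\theta)$. The integrand is $1$ for $y\le Y$ and $(1+(y-Y)/(4\ln2))^{-1}$ for $y\ge Y$. Its integral over $[0,\ln n]$ is at most $Y+4\ln2\cdot\ln\ln n$. $\square$

**Lemma 2.2** *Let $\mathcal A$ be a finite geometric progression of positive numbers with ratio $1/2$. Let $p_a\in(0,1]$ for $a\in\mathcal A$, and put $m=\max_a a\sqrt{p_a}$. Then*

$$\sum_a ap_a\le4m,\qquad\sum_a ap_a^{3/4}\le6m,\qquad\sum_a\sqrt a\,p_a\le5\sqrt m.$$

**Proof:** Use $p_a\le1$ for $a\le m$ and $p_a\le m^2/a^2$ for $a>m$, and sum the geometric series. The resulting constants are $2+2$, $\ 2+(1-2^{-1/2})^{-1}$ and $(1-2^{-1/2})^{-1}+(1-2^{-3/2})^{-1}$. $\square$

## 3 Algorithm

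The inputs are $D,r>0$ with $R=D/r\ge2$. Let $J$ be the least integer with $2^{-J}R\le n^{-1/2}$, and set

$$\mathcal A=\{R,R/2,\dots,2^{-J}R\},\qquad\theta=\frac1{300R},\qquad c_0=10^{-4}.$$

The state is an array $p=(p_{ia})$ indexed by $1\le i\le n$ and $a\in\mathcal A$. Put $W(p)=\sum_{i,a}a^2p_{ia}$.

**Initialization:** $p^0_{ia}=1/n$.

**Iterative step:** Given $p=p^k$:

1. Define $x^k_i=\sum_a a\,w(p_{ia})$ and call the normal oracle at $rx^k$. Multiply its vector by a positive number so that the result $g$ satisfies
$$R\|g^+\|+\langle g^-,x^k\rangle=c_0. \tag{3.1}$$
2. Compute
$$q_{ia}=\begin{cases}p_{ia}/(1+g_i/a),&g_i>0,\\ p_{ia}+w(p_{ia})\,|g_i|/a,&g_i\le0.\end{cases} \tag{3.2}$$
3. Put $q'_{ia}=\min\{q_{ia},1\}$ and $p^{k+1}=\min\{1,\,2R^2/W(q')\}\,q'$.

The output is the queried point with the least value of $f$.

Step 2 is a proximal step for a linear function. Let $\varphi(t)=t-\ln t-1$ for $t\le1$ and $\varphi(t)=(t-1)^2/2$ for $t\ge1$. This kernel belongs to the class $\Psi$ of [1], and

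$$q=\arg\min_{y>0}\sum_{i,a}\Big(a\,\hat g_{ia}\,y_{ia}+a^2p_{ia}\,\varphi(y_{ia}/p_{ia})\Big),$$

where $\hat g_{ia}=g_i$ if $g_i>0$, and $\hat g_{ia}=g_iw(p_{ia})/p_{ia}$ otherwise.

**Proposition 3.1** *The algorithm is well defined. For every $k$,*

$$0<p^k_{ia}\le1,\qquad W(p^k)\le2R^2,\qquad x^k>0,\qquad\|x^k\|\le6R.$$

*Each iteration uses one oracle call and $O(n\ln(nR))$ arithmetic operations and square roots.*

**Proof:** We have $W(p^0)\le4R^2/3$. Step 2 preserves positivity, and Step 3 enforces the two upper bounds on $p^k$. Hence $x^k>0$, so the normalization (3.1) is possible. The vector $m$ with entries $m_i=\max_a a\sqrt{p^k_{ia}}$ satisfies

$$\|m\|^2\le W(p^k)\le2R^2. \tag{3.3}$$

Lemma 2.2 gives $\|x^k\|\le(4+6\theta)\|m\|\le6R$. Finally, $|\mathcal A|=O(\ln(nR))$. $\square$

## 4 Convergence Analysis

The main estimate involves only feasible points.

**Theorem 4.1** *Let $f:\mathbb R^n_+\to\mathbb R$ be quasiconvex and given by a normal oracle. If $N\ge CR^3\ln(R\ln n)$, then for every $u\ge0$ with $\|u\|\le D$,*

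$$\min_{0\le k<N}f(rx^k)\le\sup_{v\in B_+(u,r)}f(v).$$

By scaling, we may assume $r=1$, so $\|u\|\le R$. Call iteration $k$ *unsuccessful* if $f(x^k)$ exceeds the supremum above. At such an iteration, (2.1) gives

$$\langle g,v'-x^k\rangle\le0\qquad\text{for all }v'\in B_+(u,1). \tag{4.1}$$

Let $I=\{i:u_i>2^{-J-1}R\}$. For $i\in I$, choose $a_i\in\mathcal A$ with $a_i/2<u_i\le a_i$. Let $\bar u$ agree with $u$ on $I$ and vanish elsewhere. Then

$$\|u-\bar u\|\le\tfrac12,\qquad\sum_{i\in I}a_iu_i\le2R^2. \tag{4.2}$$

Fix an unsuccessful iteration and write $x=x^k$. For $i\in I$ with $g_i<0$, put

$$t_i=\frac{|g_i|}{a_i},\qquad v_i=u_i\,\frac{\ln(1+\min\{t_i,1\})}{t_i}. \tag{4.3}$$

For all other $i$, put $v_i=\bar u_i$. Thus $0\le v\le\bar u$.

The classical analysis of (1.2) tests the cut at $u+g/\|g\|$, which may be infeasible. The next lemma replaces that step.

**Lemma 4.1** *At an unsuccessful iteration,*

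$$\langle g,x-v\rangle\ge\frac{\|g^+\|}8+\frac{\langle g^-,x\rangle}{56R}. \tag{4.4}$$

**Proof:** Put

$$h=\langle g^-,v\rangle=\sum_{i\in I,\,g_i<0}a_iu_i\ln(1+\min\{t_i,1\}).$$

*Case 1: $h\ge2c_0$.* By (3.1),

$$\langle g,x-v\rangle\ge h-\langle g^-,x\rangle-R\|g^+\|\ge c_0,$$

and $c_0$ is at least the right side of (4.4).

*Case 2: $h<2c_0$.* For the indices in (4.3) we have $0\le u_i-v_i\le u_i\min\{t_i,1\}$. Since $u_i\le a_i$ and $s^2\le2\ln(1+s)$ on $[0,1]$, we obtain $\|\bar u-v\|^2\le2h<4c_0$.

Let $z$ agree with $x$ where $g_i>0$ and vanish elsewhere. Let $e=g^+/\|g^+\|$, with $e=0$ if $g^+=0$. Put $\delta=1/(56R)$ and

$$v'=(1-\delta)v+\delta z+e/8.$$

Then $v'\ge0$. As $\|z-v\|\le7R$, we also have $\|v'-u\|\le\frac12+\frac1{50}+\frac18+\frac18<1$. So (4.1) applies and gives

$$0\ge(1-\delta)\langle g,v-x\rangle+\delta\langle g^-,x\rangle+\|g^+\|/8,$$

which implies (4.4). $\square$

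We measure progress by

$$\Phi(p)=W(p)-\sum_{i\in I}a_iu_i\,\Lambda(p_{ia_i}).$$

**Lemma 4.2** *At an unsuccessful iteration, $\Phi(p^{k+1})\le\Phi(p^k)-c_0/(56R)$.*

**Proof:** Write $p=p^k$. We first estimate the contribution of coordinate $i$ to $\Phi(q)-\Phi(p)$.

If $g_i\le0$, its contribution to $W$ increases by $|g_i|x_i$. By Lemma 2.1(ii) and (4.3), its contribution to the second term decreases by at least $|g_i|v_i$. The total change is at most $-g_i(x_i-v_i)$.

If $g_i>0$, Lemma 2.1(i) shows that the second term increases by at most $g_iv_i$. Moreover,

$$a^2(q_{ia}-p_{ia})=-ap_{ia}g_i+\frac{ap_{ia}g_i^2}{a+g_i}\le-ap_{ia}g_i+\tfrac12\sqrt a\,p_{ia}\,g_i^{3/2}.$$

Sum over $a$ and apply Lemma 2.2. The total change is at most

$$-g_i(x_i-v_i)+6\theta m_ig_i+\tfrac52\sqrt{m_i}\,g_i^{3/2}.$$

Now sum over $i$. Hölder's inequality gives

$$\Phi(q)-\Phi(p)\le-\langle g,x-v\rangle+\|g^+\|\Big(6\theta\|m\|+\tfrac52\sqrt{\|m\|\,\|g^+\|}\Big).$$

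By (3.1) and (3.3), each term in parentheses is less than $0.03$. Lemma 4.1 therefore yields

$$\Phi(q)-\Phi(p)\le-\frac{\|g^+\|}{16}-\frac{\langle g^-,x\rangle}{56R}\le-\frac{c_0}{56R}.$$

It remains to check that Step 3 does not increase $\Phi$. The function $s\mapsto a_i^2s-a_iu_i\ln s$ is nondecreasing on $[1,\infty)$, so $\Phi(q')\le\Phi(q)$. If $\rho=W(q')/(2R^2)>1$, then Lemma 2.1(i) and (4.2) give

$$\Phi(q'/\rho)-\Phi(q')\le-2R^2(\rho-1)+2R^2\ln\rho\le0.\qquad\square$$

**Proof of Theorem 4.1:** Since $p^k_{ia}\le1$, we have $\Phi(p^k)\ge0$. By Lemma 2.1(iii) and (4.2),

$$\Phi(p^0)\le2R^2\big(1+4\ln(600R)+3\ln\ln n\big).$$

If the first $N$ iterations are all unsuccessful, Lemma 4.2 gives $N\le56R\,\Phi(p^0)/c_0$. This is less than $CR^3\ln(R\ln n)$ for a suitable $C$. $\square$

**Corollary 4.1** *Let $f$ be quasiconvex and given by a normal oracle, and let $u$ solve (P) with $\|u\|\le D$. With $r=D/R$, the algorithm finds a point of value at most $f(u)+\varepsilon$ in $O(R^3\ln(R\ln n))$ calls in each of the following cases.*

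(i) *$f$ is $G$-Lipschitz on $\mathbb R^n_+$, and $R=\max\{2,GD/\varepsilon\}$.*

(ii) *$\nabla f$ is $L$-Lipschitz on $\mathbb R^n_+$, and $R=\max\{2,\ D\sqrt{L/\varepsilon},\ 2D\|\nabla f(u)\|/\varepsilon\}$.*

**Proof:** In both cases $f\le f(u)+\varepsilon$ on $B_+(u,r)$. $\square$

## 5 Lower Bounds

Let $\mathcal F(n,D,R,\varepsilon)$ be the class of $C^\infty$ pseudoconvex functions on $\mathbb R^n$ that have a global minimizer $u\ge0$ with $\|u\|\le D$ and satisfy

$$\|\nabla f\|\le\varepsilon R/D,\qquad\|\nabla^2f\|\le\varepsilon R^2/D^2\qquad\text{on }\mathbb R^n_+.$$

For $R=GD/\varepsilon$, these functions fall under Corollary 4.1(i). For $R=D\sqrt{L/\varepsilon}$, they fall under Corollary 4.1(ii) with $\nabla f(u)=0$.

A method may query any point of $\mathbb R^n$, and its output counts as a query. It *fails* if all its queries have value greater than $f(u)+\varepsilon$.

**Theorem 5.1** *There is an absolute constant $R_0$ such that the following holds for $R\ge R_0$, all $D,\varepsilon>0$, and every local oracle.*

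(i) *If $n\ge R^4$, every deterministic method making at most $cR^3\ln(R\ln n)$ queries fails on some $f\in\mathcal F(n,D,R,\varepsilon)$.*

(ii) *If $n\ge R^{240}$, every randomized method making at most $cR^3\ln(\ln n/\ln R)$ queries fails with probability at least $1/2$ on some $f\in\mathcal F(n,D,R,\varepsilon)$.*

Below, $M$ is a large integer that will be proportional to $R$. The first lemma turns a convex function that is negative on $B_+(u,1)$ into an objective. For $\sigma\in(0,1/10]$, fix a smooth radial probability density $\varrho$ supported in $B(0,\sigma/2)$.

**Lemma 5.1** *Let $u\ge0$, $\|u\|\le11M$, $\eta\in(0,1]$ and $\Gamma\ge1$. Let $E:\mathbb R^n\to\mathbb R$ be convex and $\Gamma$-Lipschitz, with $E\le-\eta$ on $B_+(u,1)+B(0,\sigma)$. There are $\tau>0$, depending only on $n,\sigma,\Gamma$, and a $C^\infty$ pseudoconvex function $f$ such that:*

(i) *$u$ minimizes $f$ on $\mathbb R^n$, and $f(u)\le-1$;*

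(ii) *$\|\nabla f\|\le C_0$ and $\|\nabla^2f\|\le C_0$ on $\mathbb R^n_+$, where $C_0\ge1$ is absolute;*

(iii) *if $E(y)\ge\eta(\|y\|+12M)$ on $B(x,\sigma)$, then $f=\tau\,E*\varrho>0$ near $x$.*

**Proof:** Put

$$d(y)=\sqrt{1+\|y-u\|^2}-\sqrt2,\qquad\tilde d=d*\varrho,\qquad F=\max\{E,\eta d\}*\varrho.$$

Then $d\le\tilde d\le d+\sigma/2$, the point $u$ minimizes $\tilde d$, and the first two derivatives of $\tilde d$ have norm at most $1$. The function $F$ is smooth, convex and $\Gamma$-Lipschitz. It satisfies $F\ge\eta\tilde d$ everywhere, with equality on $B_+(u,1)$.

Choose $\tau$ so small that the first two derivatives of $\tau F$ have norm at most $1$. This choice needs only $n,\sigma,\Gamma$. Fix a smooth nondecreasing function $\omega$ equal to $-1$ on $(-\infty,-1/4]$ and to $0$ on $[0,\infty)$. Define

$$f=\tau F+\omega(F/\eta).$$

This is the convex function $F$ composed with a function of positive derivative, so it is pseudoconvex. The point $u$ minimizes $F$, and $\tilde d(u)<-1/4$. This proves (i).

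Outside $B(u,1)$, both $F$ and $\tilde d$ are positive. Hence $f=\tau F+\omega(\tilde d)$ on the whole orthant, which proves (ii).

Finally, $d(y)\le\|y\|+12M$. Under the hypothesis of (iii), therefore, $F=E*\varrho>0$ near $x$. $\square$

Distant or infeasible queries will be handled by the convex function

$$\gamma(y)=\max\big\{\|y\|-12M,\ \operatorname{dist}(y,\mathbb R^n_+)/\sigma-2\big\}.$$

If $\|u\|\le11M$, then $\gamma\le-1$ on $B_+(u,1)+B(0,\sigma)$. Considering $\|y\|\le13M$ and $\|y\|\ge13M$ separately shows that

$$\max\{\gamma(y),1/2\}\ge\frac{\|y\|+12M}{50M}. \tag{5.1}$$

Call $x$ *far* if $\gamma\ge1/2$ on $B(x,\sigma)$, and *near* otherwise. A near point satisfies

$$\|x\|\le13M,\qquad B(x,\sigma)\subset B(x^+,5\sigma). \tag{5.2}$$

Every affine function $\ell$ used below is $C_1$-Lipschitz and satisfies $|\ell(y)|\le C_1(\|y\|+12M)$, for a number $C_1\ge1$ depending only on $n$ and $M$.

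Both constructions divide the coordinates into $M$ *groups*. Group $j$ consists of coordinate $j$ and $M^2$ *slots*. The slots are pairwise disjoint blocks of indices greater than $M$. The hidden solution has the form

$$u=10M\,e_j+2\sum_{s=1}^{M^2}e_{t_s}, \tag{5.3}$$

where $e_i$ is the $i$th coordinate vector and $t_s$ lies in slot $s$ of group $j$. In particular, $\|u\|\le11M$.

If $A$ contains one of the $t_s$, then on $B_+(u,1)$ we have $v_j\le10M+1$ and $v(A)\ge1$. Hence

$$v_j-2-10M\,v(A)\le-1\qquad\text{on }B_+(u,1). \tag{5.4}$$

If $u$ belongs to a group other than $j$, then (5.4) holds for every $A$, because $v_j\le1$ and $v\ge0$. So this cut gives information about one group only. It would fail on the full ball $B(u,1)$.

**Lemma 5.2** *Let $n\ge2M^4$ and $N\le cM^3\ln(M\ln n)$. Given points $z^1,\dots,z^N\ge0$ one at a time, one can choose affine functions $\ell_k$, each depending only on $z^1,\dots,z^k$, such that $\ell_k(z^k)\ge1$ and some $u$ of the form (5.3) satisfies $\ell_k\le-1$ on $B_+(u,1)$ for all $k$.*

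**Proof:** Give each slot $m_0=\lfloor(n-M)/M^3\rfloor\ge M$ indices. For each slot we maintain a nonempty candidate set $A_{js}$, initially the whole slot. A slot is *open* if $|A_{js}|\ge20$. A group is *alive* if at least half of its slots are open. A point (5.3) is *admissible* if its group is alive and $t_s\in A_{js}$ for all $s$. Put

$$\mu_{js}=\min\Big\{1,\sqrt{M/|A_{js}|}\Big\}.$$

Given $z=z^k$, consider first the two functions

$$9M-\sum_{j\text{ alive}}v_j,\qquad\sum_{j,s}\mu_{js}\,v(A_{js})-3M^2-1.$$

Both are at most $-1$ on $B_+(u,1)$ for every admissible $u$. For the first, use $v\ge0$. For the second, the linear part is at most $2M^2$ at $u$, and its gradient has norm at most $\sqrt{M^3\cdot M}=M^2$. If one of the two is at least $1$ at $z$, take it as $\ell_k$.

Otherwise, put $Z_j=\sum_s\mu_{js}z(A_{js})$. Then $\sum_{j\text{ alive}}z_j\ge8M$ and $\sum_jZ_j\le4M^2$. Hence some alive group satisfies

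$$z_j\ge3+Z_j/M.$$

This group has an open slot $s$ with $\mu_{js}z(A_{js})\le2Z_j/M^2$. Let $A'$ consist of the $\lfloor\mu_{js}|A_{js}|/20\rfloor\ge1$ indices of $A_{js}$ at which $z$ is smallest. Then $10M\,z(A')\le Z_j/M$.

Replace $A_{js}$ by $A'$ and take $\ell_k(v)=v_j-2-10M\,v(A')$. We have $\ell_k(z)\ge1$, and (5.4) holds for every point that is still admissible.

The admissible set only shrinks, so it suffices to show that some group stays alive. Let $H$ be the number of replacements needed to close one slot. A replacement changes a size $m\ge20$ to a size at least $\min\{m,\sqrt{Mm}\}/40$.

While $m\ge M$, the quantity $\zeta=\ln(1600m/M)$ is at most halved by each replacement. Bringing the size below $M$ therefore takes at least $\log_2(\zeta_0/8)$ replacements, where $\zeta_0=\ln(1600m_0/M)$. The first size below $M$ is at least $M/40$, so at least $\log_{40}(M/800)$ further replacements are needed. Since $\ln n\le\zeta_0+4\ln M$, we obtain $H\ge2c\ln(M\ln n)$ for large $M$ and a suitable $c$.

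A group dies only after more than $M^2H/2$ replacements. As $N\le M^3H/2$, not all groups die. $\square$

**Proof of Theorem 5.1:** Put $M=\lfloor R/(11C_0)\rfloor$. If $f$ comes from Lemma 5.1, then $x\mapsto\varepsilon f(Rx/(C_0D))$ belongs to $\mathcal F(n,D,R,\varepsilon)$. It therefore suffices to find such an $f$ that is positive at all $N$ queries.

**(i)** Set

$$\sigma=\frac1{10C_1},\qquad\beta=\frac1{50MC_1},\qquad\eta=\beta^{N+1},\qquad\Gamma=\frac1\sigma.$$

At the $k$th query $x^k$, apply Lemma 5.2 to $z^k=(x^k)^+$. Put

$$E_k=\max\{\gamma,\ \beta\ell_1,\dots,\ \beta^k\ell_k\},$$

and answer as the oracle would for the function $\tau E_k*\varrho$.

If $x^k$ is near, then $\ell_k\ge1/2$ on $B(x^k,\sigma)$ by (5.2). So, whether $x^k$ is near or far, (5.1) gives

$$E_k(y)\ge\beta^k\max\{\gamma(y),1/2\}\ge\beta^{k+1}C_1(\|y\|+12M)\qquad\text{on }B(x^k,\sigma).$$

This dominates all the later affine terms. Hence $E_N=E_k\ge\eta(\|y\|+12M)$ on that ball.

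For the point $u$ of Lemma 5.2, we have $E_N\le-\beta^N/2\le-\eta$ on $B_+(u,1)+B(0,\sigma)$. Apply Lemma 5.1 to $E_N$. By its item (iii), the resulting $f$ agrees with every answer and is positive at every query.

**(ii)** Put

$$H=\Big\lfloor\log_8\frac{\ln n}{30\ln M}\Big\rfloor\ge1,\qquad K=M^2H,\qquad Q=MK.$$

Since $Q/4\ge cR^3\ln(\ln n/\ln R)$, we may assume $N\le Q/4$.

*A random instance.* Give each slot $Q^{8\cdot4^H}$ indices. This uses at most $Q^{10\cdot4^H}\le M^{30\cdot8^H}\le n$ coordinates. Independently in each slot, choose $H$ nested subsets, starting from the whole slot. Each is a uniformly random subset of its predecessor, with size equal to the fourth root of the predecessor's size.

List the $K$ sets of group $j$ as $A_{j1},\dots,A_{jK}$, slot by slot and in decreasing order within a slot. Put $A_{j,K+1}=\emptyset$. Choose $b_{jk}$ independently and uniformly in $[2+2k/Q,\ 2+(2k+1)/Q]\subset[2,3]$, and define

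$$\ell_{jk}(v)=v_j-b_{jk}-10M\,v(A_{jk}),\qquad1\le k\le K+1.$$

Choose a group $j^*$ uniformly and independently. Define $u$ by (5.3) for this group, taking each $t_s$ in the last set of its slot. Let $E$ be the maximum of

$$50MC_1\gamma,\qquad9M-\sum_{j\le M}v_j, \tag{5.5}$$

and all the $\ell_{jk}$ except $\ell_{j^*,K+1}$. Set

$$\xi=Q^{-4},\qquad\sigma=\frac{\xi}{5C_1},\qquad\eta=\frac1{50M},\qquad\Gamma=\frac{50MC_1}{\sigma}.$$

By (5.4), Lemma 5.1 applies and gives a random objective $f$.

*An auxiliary run.* Fix the random bits of the method. Initially only the functions (5.5) are revealed. At a far query, nothing new is revealed.

At a near query $x$, put $z=x^+$. Each group with an unrevealed function enters its first such function $\ell_{jk}$, with score $z_j-b_{jk}$. One function of highest score is revealed, ties being broken by the group index.

In both cases, the answer is that for $\tau E'*\varrho$, where $E'$ is the maximum of the revealed functions. This run does not depend on $j^*$.

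Call a near query *bad* if the winning score exceeds another entered score by at most $3\xi$, or if the winning function has $10M\,z(A_{jk})>\xi$.

Fix $(j,k)$ and consider the modified run in which $\ell_{jk}$ is never allowed to enter. Its queries agree with those of the auxiliary run up to and including the one at which $\ell_{jk}$ wins. The modified run does not use $b_{jk}$, $A_{jk}$ or the later sets of group $j$.

At any given step, the probability that $\ell_{jk}$ wins by at most $3\xi$ is therefore at most $3\xi Q=3Q^{-3}$. For $k\le K$, the predecessor of $A_{jk}$ has size $m\ge Q^{32}$. At a near query of the modified run, (5.2) bounds the conditional expectation of $z(A_{jk})$ by

$$m^{-3/4}\sqrt m\,\|z\|\le13M\,Q^{-8}.$$

By Markov's inequality, $10M\,z(A_{jk})>\xi$ has probability at most $130M^2Q^{-4}\le130Q^{-3}$.

There are at most $Q^2/2$ choices of $(j,k)$ and the step. Hence some query is bad with probability at most $67/Q<1/4$. Also, at most $N/K\le M/4$ groups are completely revealed, so $\ell_{j^*,K+1}$ is revealed with probability at most $1/4$. With probability at least $1/2$, neither event occurs. Assume this from now on.

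*Agreement with the true run.* We claim that at every query $x$,

$$E=E'\ge\eta(\|y\|+12M)\qquad\text{on }B(x,\sigma).$$

At a far query, (5.1) shows that the first function in (5.5) dominates all the others, and the claim follows.

At a near query, let $S$ be the winning score. By (5.2), each affine function differs on $B(x,\sigma)$ from its value at $z$ by at most $\xi$. The winner is therefore at least $S-2\xi$ on this ball. Every unrevealed function is at most $S-3\xi$ at $z$, because $z\ge0$, the query is not bad, and consecutive offsets differ by at least $1/Q$. Hence $E=E'$ on the ball.

Furthermore, either $9M-\sum_{j\le M}z_j\ge1$, or $z_j\ge8$ for some $j\le M$. In the latter case, either $S\ge5$, or $\ell_{j,K+1}$ is already revealed and is at least $5$ at $z$. So $E'\ge\max\{\gamma,1/2\}$ on the ball, and (5.1) proves the claim.

By Lemma 5.1(iii), the auxiliary run is the true run on $f$, and all queried values are positive. Averaging over the random bits gives a fixed $f$ on which the method fails with probability at least $1/2$. $\square$

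## 6 Conclusions and future work

For quasiconvex functions that are $G$-Lipschitz on the orthant and have a minimizer of norm at most $D$, the deterministic complexity of (P) with a normal oracle is

$$\Theta\big(R^3\ln(R\ln n)\big),\qquad R=GD/\varepsilon,$$

for large $R$ and $n\ge R^4$. An interior entropy-like algorithm attains it. The same formula holds with $R=D\sqrt{L/\varepsilon}$ for functions whose gradient is $L$-Lipschitz on the orthant and vanishes at the minimizer. We have not optimized the constants.

Three questions remain open. The randomized lower bound differs from the upper bound by a factor of at most $O(\ln R)$, and it requires a much larger dimension. We have not proved the term involving $\nabla f(u)$ in Corollary 4.1(ii) to be necessary. Finally, the algorithm relies on the product structure of the orthant, and we do not know the corresponding complexity on other cones.

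## References

[1] Brito, A.S., Oliveira, P.R., Lopes, J.O. and da Cruz Neto, J.X. Generalized proximal point algorithms for quasiconvex programming. Preprint.

[2] Bubeck, S., Devanur, N.R., Huang, Z. and Niazadeh, R. Multi-scale online learning: theory and applications to online auctions and pricing. Journal of Machine Learning Research, 20 (2019).

[3] Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. Improved second-order bounds for prediction with expert advice. Machine Learning, 66 (2007), 321-352.

[4] Chen, J.-S. and Pan, S. A proximal-like algorithm for a class of nonconvex programming. Pacific Journal of Optimization, 4 (2008), 319-333.

[5] Cunha, F.G.M., da Cruz Neto, J.X. and Oliveira, P.R. A proximal point algorithm with a φ-divergence for quasiconvex programming. Optimization, 59 (2010).

[6] Cutkosky, A. Combining online learning guarantees. Conference on Learning Theory, 2019.

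[7] De Bernardi, C.A. and Veselý, L. On extension of uniformly continuous quasiconvex functions. Proceedings of the American Mathematical Society, 151 (2023).

[8] Guzmán, C. and Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. Journal of Complexity, 31 (2015), 1-14.

[9] Hazan, E., Levy, K.Y. and Shalev-Shwartz, S. Beyond convexity: stochastic quasi-convex optimization. Advances in Neural Information Processing Systems, 28 (2015).

[10] Kiwiel, K.C. Convergence and efficiency of subgradient methods for quasiconvex minimization. Mathematical Programming, 90 (2001), 1-25.

[11] Langenberg, N. and Tichatschke, R. Interior proximal methods for quasiconvex optimization. Journal of Global Optimization, 52 (2012), 641-661.

[12] Littlestone, N. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning, 2 (1988), 285-318.

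[13] Nemirovski, A.S. and Yudin, D.B. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

[14] Nesterov, Yu.E. Minimization methods for nonsmooth convex and quasiconvex functions. Ekonomika i Matematicheskie Metody, 20 (1984), 519-531.

[15] Papa Quiroz, E.A. and Oliveira, P.R. An extension of proximal methods for quasiconvex minimization on the nonnegative orthant. European Journal of Operational Research, 216 (2012), 26-32.

[16] Rivest, R.L., Meyer, A.R., Kleitman, D.J., Winklmann, K. and Spencer, J. Coping with errors in binary search procedures. Journal of Computer and System Sciences, 20 (1980), 396-404.

[17] Souza, S.S., Oliveira, P.R., da Cruz Neto, J.X. and Soubeyran, A. A proximal method with separable Bregman distances for quasiconvex minimization over the nonnegative orthant. European Journal of Operational Research, 201 (2010), 365-376.
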